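\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\SRM}{\operatorname{SRM}}
\newcommand{\CVaR}{\operatorname{CVaR}}

\title{The Ex-ante Price of Learning with Static Spectral Risk Measures in Online and Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A static risk measure judges the return before any randomness is revealed. Yet guarantees for learning with such objectives condition on the training data. We study the \emph{ex-ante} criterion, which applies the risk measure to the deployed return with the randomness of training included. For finite-horizon tabular MDPs with returns in $[0,1]$, we prove that no online or offline algorithm is uniformly consistent under this criterion, for any Spectral Risk Measure (SRM) other than the expectation. For $\CVaR_\alpha$, the minimax loss is at least $(1-\alpha)/(1+\sqrt{1-\alpha})^2$ at every sample size and converges to this value. Among continuous law-invariant coherent risk measures, only expectiles avoid such a barrier. We then determine what behavior regularization can repair. For a bounded spectrum, a KL penalty toward a known full-support policy makes the penalized objective uniformly learnable in every tabular class exactly when its weight reaches an explicit threshold, which is infinite for CVaR. The same threshold decides whether exact alternation between policy and risk function always converges to the global optimum. When the return is a known concave Lipschitz function of the parameters of a deterministic policy and the noise is exogenous, a quadratic penalty attains the dimension-free rate $n^{-1/4}$ for every square-integrable spectrum. This rate is optimal unless the spectrum is constant.
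\end{abstract}

\section{Introduction}

Static Spectral Risk Measures (SRM), such as the Conditional Value-at-Risk (CVaR), let an agent weight the quantiles of its total return according to its risk preference. \citet{MK2025b} develop actor-critic algorithms that optimize them online and offline. Two principles guide that work. First, risk should be assessed once, from the initial time, since reassessing it after each observation leads to a different objective. Second, randomness in the policy is itself a source of risk, which favors deterministic policies.

Both principles also apply to training. A learned policy depends on random data and a random seed. Seen from the time at which one commits to an algorithm, even a deterministic actor is a lottery over policies, and the deployed return follows the \emph{mixture} of their return distributions. This is the distribution recorded by a backtest that retrains on independent datasets, or experienced across hospitals that each train on their own records. We call its risk-adjusted value the \emph{ex-ante value} of the algorithm. The usual guarantees, like the practice of averaging CVaR over seeds, instead assess risk after the outcome of training has been observed.

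The two assessments can be far apart. Let a safe action pay $1/2$, and let a risky action pay $0$ with probability $0.1$ and $1$ otherwise. Both have $\CVaR_{0.2}$ equal to $1/2$. An algorithm that selects the safe action in one run out of nine is optimal in every run, but its ex-ante value is $5/18$.

One might hope to remove this loss through more data, pessimism or careful tie-breaking. We prove that none of these works uniformly over environments. We then examine the two kinds of behavior regularization used by \citet{MK2025b}. Our results, for returns in $[0,1]$, are the following.
\begin{itemize}
\item \textbf{A barrier at every sample size.} In finite-horizon tabular MDPs, every learner has a worst-case ex-ante loss of at least $\|\phi-1\|_1/24$, where $\phi$ is the risk spectrum. We identify the exact limiting minimax loss for one-step problems, in the limit of long horizons, and at every horizon for CVaR and Mean-CVaR. For $\CVaR_{0.2}$ it is $22.3\%$ of the return range (Theorems~\ref{thm:main} and~\ref{thm:gamma}).
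\item \textbf{A classification.} A continuous law-invariant coherent risk measure is uniformly learnable ex ante in these MDPs if and only if it is an expectile (Corollary~\ref{cor:expectile}).
\item \textbf{A sharp threshold for KL penalties.} For bounded spectra and a known full-support behavior policy, one explicit number decides both the ex-ante learnability of the penalized objective and the global convergence of the exact bi-level scheme (Theorem~\ref{thm:kl}).
\item \textbf{The optimal rate for concave control.} For deterministic policies with concave Lipschitz returns and exogenous noise, the minimax ex-ante rate is $n^{-1/4}$ for every non-constant square-integrable spectrum. We also give upper and lower sample complexity bounds for all remaining non-constant spectra (Theorem~\ref{thm:concave}).
\end{itemize}

\section{Related Work}

\subsection{Risk-sensitive Online and Offline RL}
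\citet{BG2021} split static SRM optimization into an inner control problem on an extended state space and an outer search over risk functions. \citet{MK2025a,MK2025b} alternate between the two and establish monotone improvement, but not global optimality. Regret bounds for static objectives were obtained by \citet{Bastani2022}, and sharpened for CVaR by \citet{WKS2023} and \citet{Chen2026}. Recent work treats generative models \citep{CL2026}, offline RL with optimized certainty equivalents \citep{Wang2026}, and offline contextual bandits \citep{Wan2026}. These guarantees evaluate a policy given the data that produced it. Our lower bounds do not contradict them, but show that they have no uniform ex-ante counterpart for a risk-averse SRM.

\subsection{Randomization and Estimation Risk}
It is well known that randomization cannot improve an SRM; see \citet{DKW2019}. Counting estimation error as part of the risk has precedents in capital requirements \citep{BT2016} and portfolio choice \citep{KWZ2022}. \citet{MT2023} evaluate statistical decision rules by criteria other than the mean. To our knowledge, the barrier and its exact value are new.

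Expectiles are the law-invariant coherent risk measures with convex level sets under mixing, up to regularity conditions \citep{Weber2006,Ziegel2016}. The one-sided version that we need also appears in \citet[Proposition~5.1]{Conformal2026}, in the context of conformal risk control. We include a short proof of it. Our contribution there is the link to learnability.

\subsection{Replicability and Stability}
Our fixed-point argument is in the spirit of the topological lower bounds for replicable learning of \citet{CMY2023} and \citet{Dixon2023}. Those results force a learner to have several likely outputs. We force the weights of its outputs to be as harmful as any prescribed mixture, which yields exact constants. The upper bound for concave control uses the stability of regularized empirical optimization \citep{BE2002,SSSS2010}. The matching lower bound relies on a tension between accuracy and output variability, as found by \citet{Ahn2022} for stochastic optimization. The convergence proof in Theorem~\ref{thm:kl} uses relative smoothness \citep{BBT2017,LFN2018}.

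\section{Preliminary Studies}

We consider MDPs with $S\ge2$ states, $A\ge2$ actions, horizon $H\ge1$ and a known initial state. An unknown kernel $\mathcal P_t(\cdot\mid x,a)$ gives the joint law of the reward and the next state. Rewards lie in $[0,1]$, and so does their sum $G$ under every policy. Discounting can be absorbed into the rewards. Policies may be stochastic and history-dependent. We write $P^\pi$ for the law of the trajectory under $\pi$ and $\nu^\pi$ for the law of $G$.

\subsection{Spectral Risk Measure}
A \emph{risk measure} is a real function $\rho$ of laws on $[0,1]$ that is weakly continuous and non-decreasing for first-order stochastic dominance. Larger values are better. By compactness, $\rho$ is uniformly continuous in the $1$-Wasserstein distance. We set $J(\pi)=\rho(\nu^\pi)$ and $J^*=\sup_\pi J(\pi)$.

A \emph{spectrum} is a non-increasing, left-continuous probability density $\phi$ on $(0,1]$, possibly unbounded, with $\phi(0):=\phi(0+)$. Its distortion $g(u)=\int_0^u\phi$ is continuous and concave, and is strictly increasing until it reaches $1$. For a law $\nu$ with distribution function $F$, the SRM \citep{Acerbi2002} is
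\begin{equation}\label{eq:srm}
\SRM_\phi(\nu)=\int_0^1F^{-1}(u)\phi(u)\,\mathrm du=1-\int_0^1g(F(z))\,\mathrm dz .
\end{equation}
It is a risk measure in the above sense. It is convex in the law $\nu$, and superadditive and positively homogeneous in the random variable. The choice $g(u)=\min\{u/\alpha,1\}$ gives $\CVaR_\alpha$, where we always take $0<\alpha<1$. We measure the distance from risk neutrality by
\[
\kappa:=\max_u\,(g(u)-u)=\tfrac12\|\phi-1\|_1 .
\]

\subsection{Learners and Ex-ante Loss}
A \emph{learner} adaptively queries triples $(t,x,a)$ and receives independent draws from $\mathcal P_t(\cdot\mid x,a)$. It may use a random seed. It stops almost surely and outputs a policy $\hat\pi$, which is deployed for one fresh episode. This includes online RL. It also includes offline RL when the behavior policy is fixed in advance or was itself learned by interaction, as with a replay buffer.

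The deployed return has the \emph{pooled law} $\bar\nu=\E[\nu^{\hat\pi}]$. We distinguish
\[
\text{the conditional loss }\ J^*-\E[\rho(\nu^{\hat\pi})]
\qquad\text{and}\qquad
\text{the ex-ante loss }\ J^*-\rho(\bar\nu).
\]
For an SRM, convexity makes the second at least as large as the first. Let $R_n(S,A,H)$ be the infimum, over learners making at most $n$ queries, of the supremum of the ex-ante loss over all MDPs of the given size. It is non-increasing in $n$. We say that $\rho$ is \emph{uniformly learnable ex ante} if $R_n\to0$.

\section{Main Results}

We first treat finite action spaces without regularization. We then turn to stochastic policies with a KL penalty and to deterministic policies with a quadratic penalty. These are idealized counterparts of the OAC-SRM and TD3BC-SRM algorithms of \citet{MK2025b}.

\subsection{The Ex-ante Barrier in Online and Offline Learning}

Define the \emph{mixing defect} of $\rho$ by
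\[
\Gamma_K:=\sup\Big\{\min_{i\le K}\rho(\nu_i)-\rho\Big(\sum_{i=1}^Kw_i\nu_i\Big)\Big\},
\qquad \Gamma:=\sup_K\Gamma_K .
\]
The first supremum is over laws $\nu_i$ on $[0,1]$ and probability vectors $w$. Thus $\Gamma_K\ge0$ is the damage done by the worst lottery among $K$ good options, and it is non-decreasing in $K$. A learner has no reason to choose that lottery. The next theorem shows that the environment can nevertheless impose its full cost.

\begin{theorem}\label{thm:main}
Let $K=(A-1)H+1$.
\begin{enumerate}
\item[(a)] Fix laws $\nu_1,\dots,\nu_K$ on $[0,1]$ and a probability vector $w$. For every learner there is an MDP in which some policy has one of the $\nu_i$ as its return law, while the learner's pooled law is stochastically dominated by $\sum_iw_i\nu_i$.
\item[(b)] For every risk measure $\rho$,
\[
R_n(S,A,H)\ge\Gamma_K\quad\text{for all }n,
\qquad\text{and}\qquad
\lim_{n\to\infty}R_n(S,A,H)\le\Gamma .
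\]
In particular, $\lim_{H\to\infty}\lim_{n\to\infty}R_n(S,A,H)=\Gamma$. Moreover, $\lim_{n\to\infty}R_n(S,A,1)=\Gamma_A$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The environment degrades option $i$ whenever the learner would select it with probability above $w_i$, and restores it otherwise. Selection probabilities depend continuously on the environment, so this rule has a fixed point. At that point one option is intact, and every overweighted option is worthless.

We next evaluate the defect for spectral risk measures, with the proof in Appendix~\ref{app:gamma}.

\begin{theorem}\label{thm:gamma}
Let $\rho=\SRM_\phi$.
\begin{enumerate}
\item[(a)] We have $\kappa/12\le\Gamma_2\le\Gamma\le\kappa$. Hence the expectation is the only SRM that is uniformly learnable ex ante.
\item[(b)] If $\phi$ is a step function with $m$ jumps in $(0,1)$, then $\Gamma=\Gamma_{m+1}$. Hence $R_n(S,A,H)\to\Gamma$ whenever $(A-1)H\ge m$. This always holds for CVaR and Mean-CVaR.
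\item[(c)] For $\CVaR_\alpha$ and all $S,A\ge2$ and $H\ge1$,
\[
\inf_nR_n(S,A,H)=\lim_{n\to\infty}R_n(S,A,H)=\frac{1-\alpha}{(1+\sqrt{1-\alpha})^2}.
\]
For every $a\in(0,1)$ and every learner, some one-step problem with two actions has $J^*=a$ and $\rho(\bar\nu)\le a^2/(1-\alpha+\alpha a)$.
\end{enumerate}
\end{theorem}

Letting $a\to0$ in (c) shows that no learner guarantees any positive fraction of the optimal CVaR.

The hard instance depends on the learner and on its budget, and this cannot be avoided. In a one-step problem, one can choose the first action whose estimated SRM is within a slowly vanishing margin of the best. This rule is consistent at each fixed instance. However, any rule that keeps the usual conditional rate fails at one \emph{fixed} instance, as we also prove in Appendix~\ref{app:gamma}.

\begin{proposition}\label{prop:fixed}
Let $\rho=\SRM_\phi$ with $\kappa>0$. There is a one-step problem with two actions that has the following property. For every sequence of learners that make at most $n$ queries and have worst-case conditional loss $O(n^{-1/2})$, the ex-ante loss on this problem has a positive limit inferior.
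\end{proposition}

\subsection{Risk Measures without a Barrier}

A law-invariant functional on bounded random variables is \emph{coherent} if it is monotone, translation equivariant, positively homogeneous and superadditive. The \emph{expectile} with parameter $r\in[1,\infty)$ assigns to $Z$ the root $m$ of $\E(Z-m)_+=r\,\E(m-Z)_+$. The case $r=1$ is the expectation. The following consequence of Theorem~\ref{thm:main} is proved in Appendix~\ref{app:expectile}.

\begin{corollary}\label{cor:expectile}
Let $\rho$ be law-invariant, coherent, and weakly continuous on laws on $[0,1]$. For any $S,A\ge2$ and $H\ge1$, we have $R_n(S,A,H)\to0$ if and only if $\rho$ is an expectile.
\end{corollary}

\subsection{Stochastic Policies with a KL Penalty}

Let $\pi_\beta$ be a known Markov policy that gives positive probability to every action. For $\lambda>0$, consider
\[
J_\lambda(\pi)=\SRM_\phi(\nu^\pi)-\lambda\,\KL(P^\pi\|P^{\pi_\beta}).
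\]
The divergence equals the expected sum of the per-step divergences between $\pi$ and $\pi_\beta$. Since $J_\lambda$ is a function of the trajectory law, we define its ex-ante value by evaluating it at $\E[P^{\hat\pi}]$. Losses are measured from $J_\lambda^*=\sup_\pi J_\lambda(\pi)$.

Algorithm~\ref{alg:kl} is the bi-level scheme of \citet{MK2025b} for this objective, with both steps solved exactly. Here $F^{\pi}$ is the distribution function of $\nu^\pi$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Bi-level optimization with a KL penalty}\label{alg:kl}
\textbf{Input:} a policy $\pi_0$ whose action probabilities are at least some $c_0>0$\;
\For{$k=0,1,\dots$}{
\textbf{Step 1:} $h_k(z)=\int_0^z\phi(F^{\pi_k}(y))\,\mathrm dy$\;
\textbf{Step 2:} $\pi_{k+1}=\arg\max_\pi\ \E^\pi[h_k(G)]-\lambda\,\KL(P^\pi\|P^{\pi_\beta})$\;
}
\end{algorithm}

Let $\psi(u)=u\log u+(1-u)\log(1-u)$, and define
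\[
\lambda_\phi:=\inf\{\lambda\ge0:\ g+\lambda\psi\text{ is convex on }[0,1]\},\qquad\inf\emptyset=\infty .
\]
If $\phi$ is continuously differentiable on $(0,1)$, then $\lambda_\phi=\sup_uu(1-u)|\phi'(u)|$. If $\phi$ has a jump in $(0,1)$, then $\lambda_\phi=\infty$.

\begin{theorem}\label{thm:kl}
Let $\phi$ be bounded and non-constant, and let $\lambda>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\lambda\ge\lambda_\phi$.
\item[(ii)] For all $S,A,H$ and $\pi_\beta$, the minimax ex-ante loss for $J_\lambda$ tends to zero.
\item[(iii)] For every MDP, every $\pi_\beta$ and every input $\pi_0$, Algorithm~\ref{alg:kl} satisfies $J_\lambda(\pi_k)\to J^*_\lambda$.
\end{enumerate}
When they hold, the ex-ante loss of every learner is at most its conditional loss, and for $k\ge1$,
\begin{equation}\label{eq:rate}
J^*_\lambda-J_\lambda(\pi_k)\le\frac{\lambda_\phi\,H\log(1/c_0)}{\sum_{j=0}^{k-1}(\lambda/\lambda_\phi)^j}.
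\end{equation}
When (i) fails, (ii) and (iii) already fail for one-step problems with two actions.
\end{theorem}

The proof is in Appendix~\ref{app:kl}. For the Dual Power spectrum $\phi(u)=\alpha(1-u)^{\alpha-1}$ with $\alpha>1$, the threshold is $(\alpha-1)(1-1/\alpha)^{\alpha-1}$. For CVaR, and for Mean-CVaR with positive weight on CVaR, no finite penalty suffices.

\subsection{Deterministic Policies with a Quadratic Penalty}

With continuous actions, a learner can pass from one good policy to another by averaging their actions instead of drawing lots. This removes the barrier when the return is concave.

A \emph{concave control problem} consists of a compact convex set $\Theta\subset\mathbb R^d$ lying within distance $1$ of a reference parameter $\theta_\beta$, and a known return function $G(\theta,\xi)\in[0,1]$ that is concave and $1$-Lipschitz in $\theta$. The exogenous path $\xi$ has an unknown law. A learner observes $n$ independent paths and outputs a possibly randomized $\hat\theta\in\Theta$. We write $J(\theta)=\SRM_\phi(G(\theta,\xi))$ and measure both losses from $\max_\Theta J$. After rescaling, the trading task of \citet{MK2025b} has this form if prices are bounded and trades are linear in bounded features of the price history.

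\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Deterministic policy with a quadratic penalty}\label{alg:bc}
\textbf{Input:} paths $\xi_1,\dots,\xi_n$, a spectrum $\phi$, a weight $\lambda>0$\;
Let $\hat J(\theta)$ be the $\SRM_\phi$ of the empirical law of $G(\theta,\xi_1),\dots,G(\theta,\xi_n)$\;
\textbf{Output:} $\hat\theta=\arg\max_{\theta\in\Theta}\ \hat J(\theta)-\frac\lambda2\|\theta-\theta_\beta\|^2$\;
\end{algorithm}

For $0<\varepsilon<1$, define
\[
V(\varepsilon):=\max\{g(u)^2/u:\ g(u)\ge\varepsilon\}\ge1 .
\]
Let $\phi_\varepsilon$ be the spectrum obtained by replacing $g$ with its chord on $[0,g^{-1}(\varepsilon)]$.

\begin{theorem}\label{thm:concave}
The following hold for concave control problems.
\begin{enumerate}
\item[(a)] If $\sigma=\|\phi\|_2<\infty$, then Algorithm~\ref{alg:bc} with $\lambda=2\sqrt{3+2\log\sigma}\,(\sigma^2/n)^{1/4}$ has ex-ante loss at most $3\sqrt{3+2\log\sigma}\,(\sigma^2/n)^{1/4}$, in every dimension $d$.
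\item[(b)] For any spectrum, Algorithm~\ref{alg:bc} with spectrum $\phi_\varepsilon$ and $\lambda=\varepsilon$ has ex-ante $\SRM_\phi$ loss at most $4\varepsilon$, provided that
\[
n\ge\frac{V(\varepsilon)}{\varepsilon^4}\Big(3+\log\frac{V(\varepsilon)}{\varepsilon}\Big)^3 .
\]
\item[(c)] Let $0<\varepsilon_1\le\varepsilon_2\le\kappa/2560$. There is a return function, affine in $\theta\in[0,1]$ and with three scenarios, for which the following holds. Any learner with conditional loss at most $\varepsilon_1$ and ex-ante loss at most $\varepsilon_2$ under every law of $\xi$ needs
\[
n\ge c\,\kappa^3\,\frac{V(192\,\varepsilon_1)}{\varepsilon_1^2\,\varepsilon_2^2},
\]
where $c>0$ is a universal constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:concave}. An ex-ante loss of at most $\varepsilon$ implies a conditional loss of at most $\varepsilon$, so (c) applies with $\varepsilon_1=\varepsilon_2$. The minimax ex-ante rate is therefore exactly $n^{-1/4}$ for every non-constant square-integrable spectrum. For the expectation it is $n^{-1/2}$ \citep{SSSS2010}.

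For small $\varepsilon$ and up to logarithms, $\CVaR_\alpha$ with $\alpha\le1/2$ has sample complexity $1/(\alpha\varepsilon^4)$. The Proportional Hazard distortion $g(u)=u^{1/\alpha}$ with fixed $\alpha>2$ has sample complexity $\varepsilon^{-2-\alpha}$. Part (c) also shows that a learner with worst-case conditional loss $O(n^{-1/2})$ has worst-case ex-ante loss bounded away from zero.

\subsection{Discussion}

The results give a precise sense in which the two penalties differ. A KL penalty interpolates between policies by mixing them, and it must be strong enough to offset the convexity of the SRM in the return law. In a concave problem, a quadratic penalty interpolates by averaging, and its weight can vanish as the data grow. For evaluation, it is informative to report the SRM of returns pooled over training runs. The example in the introduction shows that per-run values can be optimal, with zero variance, while the pooled value is poor.

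Our statements have several limits. They concern worst cases, and they do not analyze neural actor-critic implementations. Theorem~\ref{thm:kl} concerns the penalized objective, whose optimum can be far from the unpenalized one. The lower bound in Theorem~\ref{thm:concave} uses returns with atoms, and we do not determine the rate under smoothness assumptions. Finally, for a general spectrum and fixed $H>1$, we only locate $\lim_nR_n$ between $\Gamma_K$ and $\Gamma$.

\section{Conclusion}

Applying a static risk measure to training and deployment together changes what can be learned. In tabular MDPs, every risk-averse SRM carries a worst-case loss that no amount of data removes, and this loss is governed by the cost of mixing good policies. Expectiles avoid it. A KL penalty removes it from the penalized problem exactly when its weight reaches a threshold. In concave control it gives way to a slower rate of convergence.

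\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We start with two elementary lemmas.

\begin{lemma}[Continuity of learning]\label{lem:cont}
Suppose that the kernels depend continuously, in total variation, on a parameter $s$. Then so does the law of the output of any learner.
\end{lemma}
\begin{proof}
Fix $s$ and $\varepsilon>0$. Choose $n$ such that, under $s$, the learner makes more than $n$ queries with probability at most $\varepsilon$. Suppose that all kernels under $s'$ are within $\eta$ of those under $s$. Use the same seed in both runs, and couple the answers optimally for as long as the runs agree. The outputs then differ with probability at most $\varepsilon+n\eta$.
\end{proof}

\begin{lemma}[Conditional consistency]\label{lem:plugin}
Fix $S,A,H$, a risk measure and $\varepsilon>0$. There is a learner with a fixed finite budget and finitely many possible outputs that, in every MDP, returns an $\varepsilon$-optimal policy with probability at least $1-\varepsilon$. The same holds for $J_\lambda$ with a fixed $\pi_\beta$.
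\end{lemma}
\begin{proof}
Round rewards down to multiples of $1/M$, which changes returns by at most $H/M$. Given any policy, average its action probabilities conditionally on the rounded history. The resulting policy has the same law of rounded trajectories. By convexity, its KL penalty is no larger. So it suffices to consider policies that depend only on rounded histories.

Each rounded kernel has at most $S(M+1)$ outcomes. For any $\eta>0$, a fixed number of queries therefore estimates all of them within $\eta$ in total variation, with probability at least $1-\varepsilon$. On this event, the true and empirical laws of rounded trajectories are within $H\eta$ for every such policy. The empirical kernels are supported within the true ones, so empirical returns remain in $[0,1]$.

The risk measure is uniformly continuous. The KL penalty is the expectation of a function of the rounded trajectory with values in $[0,H\log(1/\min\pi_\beta)]$. Hence an optimal policy of the empirical model is $\varepsilon$-optimal once $M$ is large and $\eta$ is small.
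\end{proof}

\paragraph{Part (a).}
We use two states, \emph{live} and \emph{done}, and start in the live state. At a step $t<H$, one action stays live with zero reward, and the other $A-1$ actions are exits. At step $H$, all actions are exits. There are thus $K$ exits. For $s\in[0,1]^K$, exit $i$ pays a reward with law
\[
(1-s_i)\nu_i+s_i\delta_0
\]
and leads to the done state, which is absorbing and pays nothing.

Let $p_i(s)$ be the probability, over training and deployment, that the learner's policy takes exit $i$. The exit probabilities of a given policy do not depend on $s$. By Lemma~\ref{lem:cont}, $p$ is therefore a continuous map from $[0,1]^K$ to the probability simplex.

For $\varepsilon>0$, Brouwer's theorem gives a fixed point $s^\varepsilon$ of the map
\[
s\longmapsto\Big(\min\big\{1,\max\{0,\ s_i+p_i(s)-w_i-\varepsilon\}\big\}\Big)_{i\le K}.
\]
If $s_i^\varepsilon<1$, then $p_i(s^\varepsilon)\le w_i+\varepsilon$, since otherwise the map would increase coordinate $i$. Both $p(s^\varepsilon)$ and $w$ sum to one, so some $i$ has $p_i(s^\varepsilon)\le w_i$. For this index $s_i^\varepsilon=0$, since otherwise the map would decrease coordinate $i$.

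Let $s$ be a limit point of $s^\varepsilon$ as $\varepsilon\to0$. By continuity,
\[
\min_is_i=0
\qquad\text{and}\qquad
p_i(s)(1-s_i)\le w_i\quad\text{for all }i .
\]
The first fact says that some exit $i$ has return law $\nu_i$. The second gives, for all $z\ge0$,
\[
\bar\nu\big((z,1]\big)=\sum_ip_i(s)(1-s_i)\,\nu_i\big((z,1]\big)\le\sum_iw_i\,\nu_i\big((z,1]\big).
\]
This is the claimed dominance.

\paragraph{Part (b).}
In the MDP of part (a), $J^*\ge\min_i\rho(\nu_i)$ and $\rho(\bar\nu)\le\rho(\sum_iw_i\nu_i)$. Taking the supremum over the $\nu_i$ and $w$ gives $R_n\ge\Gamma_K$.

For the upper bound, use the learner of Lemma~\ref{lem:plugin}. Let $\nu'$ be its pooled law conditioned on the output being $\varepsilon$-optimal. This is a finite mixture of laws of value at least $J^*-\varepsilon$, so $\rho(\nu')\ge J^*-\varepsilon-\Gamma$. The laws $\nu'$ and $\bar\nu$ are within $\varepsilon$ in total variation. Letting $\varepsilon\to0$ and using uniform continuity gives $\lim_nR_n\le\Gamma$. The limit in $H$ follows because $\Gamma_K\uparrow\Gamma$.

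If $H=1$, all return laws lie in the convex hull of $A$ laws. By Carath\'eodory's theorem, $\nu'$ is a mixture of at most $A$ of its components. So $\Gamma$ can be replaced by $\Gamma_A$, which matches the lower bound. \qed

\section{Proofs of Theorem~\ref{thm:gamma} and Proposition~\ref{prop:fixed}}\label{app:gamma}

Let $\kappa[u,v]$ be the largest gap between $g$ and its chord on $[u,v]$, so that $\kappa=\kappa[0,1]$. We will use the fact that any non-negative concave function $f$ on $[0,1]$ satisfies
\begin{equation}\label{eq:tent}
f(p)\ge\min\{p,1-p\}\,\max f .
\end{equation}

\begin{lemma}\label{lem:chord}
There is a level $v$ with $g(v)\in\{1/3,2/3\}$ and $\max\{\kappa[0,v],\kappa[v,1]\}\ge\kappa/4$.
\end{lemma}
\begin{proof}
Let $g(v_1)=1/3$ and $g(v_2)=2/3$. Concavity gives $v_1\le v_2/2$. Put $k=\max\{\kappa[0,v_2],\kappa[v_1,1]\}$ and $d(u)=g(u)-u\ge0$. The function $d$ vanishes at $0$ and $1$ and has the same chord gaps as $g$. Hence
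\[
d\le k+\tfrac12d(v_2)\ \text{ on }[0,v_1],
\qquad
d\le k+d(v_1)\ \text{ on }[v_1,1].
\]
Evaluating these at $v_1$ and $v_2$ gives $d(v_1)\le3k$ and $d(v_2)\le4k$. Substituting back gives $\kappa\le4k$.
\end{proof}

\paragraph{Part (a).}
Since $u\le g(u)\le u+\kappa$, Equation~\eqref{eq:srm} places $\rho(\nu)$ between the mean of $\nu$ minus $\kappa$ and the mean of $\nu$. The mean is linear in $\nu$, so $\Gamma\le\kappa$.

Take $v$ from Lemma~\ref{lem:chord} and put $a=1-g(v)\in\{1/3,2/3\}$. The \emph{safe} law $\delta_a$ and the \emph{risky} law $v\delta_0+(1-v)\delta_1$ both have value $a$. By Equation~\eqref{eq:srm}, the mixture with weight $p$ on the risky law has value $a-\ell(p)$, where
\begin{equation}\label{eq:ell}
\ell(p)=a\big[g(pv)-pg(v)\big]+(1-a)\big[g(pv+1-p)-pg(v)-(1-p)\big].
\end{equation}
The two brackets are non-negative and concave in $p$, with maxima $\kappa[0,v]$ and $\kappa[v,1]$. Thus $\Gamma_2\ge\max\ell\ge\kappa/12$.

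\paragraph{Part (b).}
Let $L_\nu(t)=\int_0^tF^{-1}(u)\,\mathrm du$. This is the smallest first moment of a measure $0\le\mu\le\nu$ of mass $t$. Every $\mu\le\sum_iw_i\nu_i$ can be written as $\sum_iw_i\mu_i$ with $\mu_i\le\nu_i$, by giving each $\mu_i$ the density that $\mu$ has with respect to the mixture. For $\bar\nu=\sum_iw_i\nu_i$, it follows that
\begin{equation}\label{eq:L}
L_{\bar\nu}(\alpha)=\min\Big\{\sum_iw_iL_{\nu_i}(t_i):\ t_i\in[0,1],\ \sum_iw_it_i=\alpha\Big\}.
\end{equation}
A step spectrum with jumps at $\alpha_1,\dots,\alpha_m$ has $\rho(\nu)=b_0L_\nu(1)+\sum_jb_jL_\nu(\alpha_j)$ with $b_j\ge0$. Given a mixture $\bar\nu$, fix minimizers $(t_{ij})_i$ in \eqref{eq:L} for each $\alpha_j$. Consider the linear program
\[
\min_{w'\ge0}\ \sum_iw_i'\Big(b_0L_{\nu_i}(1)+\sum_jb_jL_{\nu_i}(t_{ij})\Big)
\quad\text{s.t.}\quad\sum_iw'_i=1,\quad\sum_iw_i'\,t_{ij}=\alpha_j\ \ (j\le m).
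\]
The vector $w$ is feasible with objective $\rho(\bar\nu)$. A basic optimal solution $w'$ has at most $m+1$ non-zero entries. By \eqref{eq:L}, $\rho(\sum_iw'_i\nu_i)$ is at most its objective, and hence at most $\rho(\bar\nu)$. Therefore $\Gamma=\Gamma_{m+1}$.

\paragraph{Part (c).}
Suppose that $\CVaR_\alpha(\nu)=L_\nu(\alpha)/\alpha\ge a$, and put $t_0=\alpha(1-a)$. For $t\ge\alpha$ we have $L_\nu(t)\ge at$, since quantiles are non-decreasing. For $t\le\alpha$ we have $L_\nu(t)\ge(t-t_0)_+$, since quantiles lie in $[0,1]$. As $a\le1-t_0$, both cases give
\[
L_\nu(t)\ge a\,\frac{t-t_0}{1-t_0}\qquad(0\le t\le1).
\]
This bound is affine in $t$. By \eqref{eq:L}, any mixture of laws of value at least $a$ has value at least
\[
\frac{a(\alpha-t_0)}{\alpha(1-t_0)}=\frac{a^2}{1-\alpha+\alpha a}.
\]
Equality holds for the two laws $\delta_a$ and $t_0\delta_0+(1-t_0)\delta_1$, each of value $a$, with weight $\alpha a/(1-t_0)$ on the first. Hence
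\[
\Gamma=\Gamma_2=\max_{0<a<1}\Big(a-\frac{a^2}{1-\alpha+\alpha a}\Big)
=\max_{0<a<1}\frac{1-\alpha}{\frac{1-\alpha}{a}+\frac1{1-a}}
=\frac{1-\alpha}{(1+\sqrt{1-\alpha})^2},
\]
where the last step is the Cauchy--Schwarz inequality with its equality case. Theorem~\ref{thm:main}(b) gives the limit. For the last claim, apply the construction of Theorem~\ref{thm:main}(a) to these two laws. In that MDP, $J^*=a$ by monotonicity and convexity. \qed

\paragraph{Proof of Proposition~\ref{prop:fixed}.}
Use the safe and risky laws from part (a). Suppose that the worst-case conditional loss is at most $M/\sqrt n$. Consider the two alternative problems in which the risky action pays zero with probability $u_\pm=v\pm12M/\sqrt n$.

Wherever $g\le5/6$, concavity and $g(1)=1$ imply that the slope of $g$ is at least $1/6$. For large $n$, the values of the two actions therefore differ by at least $2M/\sqrt n$ in each alternative. By convexity of $\rho$, the better action must be played with overall probability at least $1/2$. It is the safe action under $u_+$ and the risky action under $u_-$.

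We may give the learner $n$ draws of the risky reward in advance. Under $v$, the likelihood ratio of either alternative has second moment
\[
\Big(1+\frac{144M^2}{n\,v(1-v)}\Big)^n\le C:=\exp\frac{144M^2}{v(1-v)} .
\]
By Cauchy--Schwarz, each action is played with probability at least $1/(4C)$ under $v$. Equations~\eqref{eq:tent} and~\eqref{eq:ell} then give an ex-ante loss of at least $\kappa/(48C)$. \qed

\section{Proof of Corollary~\ref{cor:expectile}}\label{app:expectile}

For an expectile, the condition $\rho(\nu)\ge m$ is a linear inequality in $\nu$. So $\Gamma=0$, and $R_n\to0$ by Theorem~\ref{thm:main}.

Conversely, $R_n\to0$ implies $\Gamma_2=0$. Call a bounded random variable $Z$ \emph{acceptable} if $\rho(Z)\ge0$. By translation and scaling, a mixture of two acceptable laws is acceptable. We also use the standard fact that a law-invariant coherent $\rho$ respects the convex order: if $\E Z=\E Y$ and $\E(Z-c)_+\le\E(Y-c)_+$ for all $c$, then $\rho(Z)\ge\rho(Y)$ \citep[Chapter~4]{FS2016}. In particular, $\rho(Z)\le\E Z$.

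Write $Z_-=(-Z)_+$ and define
\[
r=\inf\{\E Y_+/\E Y_-:\ Y\text{ acceptable},\ \E Y_->0\}.
\]
The set is non-empty by continuity, and $r\ge1$ because $\rho\le\E$. Every acceptable $Z$ satisfies $\E Z_+\ge r\,\E Z_-$.

Now let $|Z|\le B$ and $\E Z_+>r\,\E Z_-$. We show that $Z$ is acceptable. This is clear if $\E Z_-=0$. Otherwise, choose an acceptable $Y$ with a smaller ratio than that of $Z$. Rescale $Y$, and then enlarge its positive part, so that $\E Y_\pm=\E Z_\pm$. Both operations preserve acceptability. Put $t=\E Z_-/B\in(0,1]$. Let $Y'$ have the law of $Y/t$ with probability $t$, and equal $0$ otherwise. Then $Y'$ is acceptable and $\E Y'=\E Z$. For $c\ge0$,
\[
\E(Y'-c)_+=\E(Y-tc)_+\ge(\E Z_+-tc)_+\ge\E Z_+\,(1-c/B)_+\ge\E(Z-c)_+ .
\]
The last step uses the convexity of $c\mapsto\E(Z-c)_+$, which vanishes at $B$. The same calculation applies to $-Y'$ and $-Z$. Since the means agree, it gives the inequality for $c\le0$. Thus $\rho(Z)\ge\rho(Y')\ge0$.

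Apply both implications to $Z-m$. The function $m\mapsto\E(Z-m)_+-r\,\E(m-Z)_+$ is strictly decreasing, so $\rho(Z)$ is its root. \qed

\section{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

Write $\rho(Q)$ for the SRM of the return under a trajectory law $Q$. Let $Q,Q'$ have return distribution functions $F,F'$, and let $h_Q(z)=\int_0^z\phi(F(y))\,\mathrm dy$. By Equation~\eqref{eq:srm},
\[
B(Q',Q):=\rho(Q')-\rho(Q)-(\E_{Q'}-\E_Q)\,h_Q(G)
=\int_0^1\big[g(F)+\phi(F)(F'-F)-g(F')\big]\,\mathrm dz .
\]
Concavity of $g$ gives $B\ge0$ for every bounded spectrum.

\begin{lemma}[Relative smoothness]\label{lem:smooth}
If $\lambda_\phi<\infty$ and $\KL(Q'\|Q)<\infty$, then $B(Q',Q)\le\lambda_\phi\KL(Q'\|Q)$.
\end{lemma}
\begin{proof}
The function $g+\lambda_\phi\psi$ is convex, as a limit of convex functions. Since $g$ is concave, it follows that $g$ is differentiable on $(0,1)$ with derivative $\phi$. Where $F(z)\in(0,1)$, the tangent inequality for $g+\lambda_\phi\psi$ bounds the integrand by
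\[
\lambda_\phi\big[\psi(F')-\psi(F)-\psi'(F)(F'-F)\big].
\]
The bracket is the KL divergence between the laws of $\mathbf 1\{G\le z\}$ under $Q'$ and $Q$. By data processing, it is at most $\KL(Q'\|Q)$. Where $F(z)\in\{0,1\}$, absolute continuity gives $F'(z)=F(z)$, and the integrand vanishes.
\end{proof}

\paragraph{(i) implies (ii).}
Let $\hat Q=P^{\hat\pi}$ and $\bar Q=\E\hat Q$. By Lemma~\ref{lem:smooth},
\[
\E\rho(\hat Q)-\rho(\bar Q)=\E B(\hat Q,\bar Q)\le\lambda\,\E\KL(\hat Q\|\bar Q)
=\lambda\big(\E\KL(\hat Q\|P^{\pi_\beta})-\KL(\bar Q\|P^{\pi_\beta})\big).
\]
All these divergences are finite because $\pi_\beta$ has full support. Rearranging gives $J_\lambda(\bar Q)\ge\E J_\lambda(\hat Q)$. So the ex-ante loss is at most the conditional loss. Since $J_\lambda$ is bounded, Lemma~\ref{lem:plugin} gives (ii).

\paragraph{(i) implies (iii).}
Step 2 is solved by dynamic programming on the extended state $(x,s)$, where $s$ is the accumulated reward. Set $W_{H+1}(x,s)=h_k(s)$. Let $U_t(x,s,a)$ be the expectation of $W_{t+1}$ after action $a$, and set
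\[
W_t=\lambda\log\sum_a\pi_\beta(a\mid x)\,e^{U_t/\lambda},
\qquad
\pi_{k+1}=\pi_\beta\,e^{(U_t-W_t)/\lambda}.
\]
Under any policy $\pi$, the expectation of $\sum_t(U_t-W_t)$ telescopes to $\E^\pi h_k(G)-W_1$. Hence
\begin{equation}\label{eq:soft}
\E^\pi h_k(G)-\lambda\KL(P^\pi\|P^{\pi_\beta})=W_1-\lambda\KL(P^\pi\|P^{\pi_{k+1}}).
\end{equation}
In particular, $\pi_{k+1}$ solves Step 2.

Fix $\pi$ and put $D_k=\KL(P^\pi\|P^{\pi_k})$. This is finite, since the action probabilities of each $\pi_k$ are bounded below. Apply \eqref{eq:soft} to $\pi$ and to $\pi_{k+1}$, and then use $B\ge0$ and Lemma~\ref{lem:smooth}:
\[
J_\lambda(\pi)-J_\lambda(\pi_{k+1})
=B(P^\pi,P^{\pi_k})-B(P^{\pi_{k+1}},P^{\pi_k})-\lambda D_{k+1}
\le\lambda_\phi D_k-\lambda D_{k+1}.
\]
The choice $\pi=\pi_k$ shows that $J_\lambda(\pi_k)$ is non-decreasing. Since $\phi$ is non-constant, $\lambda_\phi>0$. Multiply the inequality at step $j$ by $(\lambda/\lambda_\phi)^j$ and sum over $j<k$. The right-hand side telescopes, and monotonicity gives
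\[
\big(J_\lambda(\pi)-J_\lambda(\pi_k)\big)\sum_{j<k}(\lambda/\lambda_\phi)^j\le\lambda_\phi D_0\le\lambda_\phi H\log(1/c_0).
\]
This proves \eqref{eq:rate}, and hence (iii).

\paragraph{A family of instances when (i) fails.}
Suppose that $g+\lambda\psi$ is not convex. In a one-step problem, let action $1$ pay $0$. Let action $2$ pay $rY$, where $Y$ is uniform on $[1-\eta,1]$ and $r\in[1-2\eta,1]$ is unknown. Playing action $1$ with probability $p$ gives an SRM of $r\,m(p)$. The function $m$ is continuous, convex and non-negative, with $m(1)=0$ and $|m-(1-g)|\le\eta$. In particular, it is non-increasing, and strictly decreasing wherever it is positive. With $b=\pi_\beta(1)$, the objective is
\[
f_r(p)=r\,m(p)-\lambda\psi(p)+\lambda\big[p\log b+(1-p)\log(1-b)\big].
\]

Let $r_0=1-\eta$. For small $\eta$, the function $r_0m-\lambda\psi$ is not concave. Its concave envelope is therefore affine on some interval $[p_1,p_2]$, touches the function at both ends, and lies strictly above it in between. Choose $b\in(0,1)$ to cancel the slope of this affine piece. Then $p_1$ and $p_2$ are global maximizers of $f_{r_0}$, and no point between them is.

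We must have $m(p_1)>0$, since otherwise $f_{r_0}$ would be strictly concave on $[p_1,1]$. So we can choose $q\in(p_1,p_2)$ with $m(p_1)>m(q)>m(p_2)$. The identity $f_r=f_{r_0}+(r-r_0)m$ now gives
\begin{align}
\max f_r-f_r(p)&\ge(r-r_0)\,(m(p_1)-m(q))&&\text{if }r>r_0,\ p\ge q,\label{eq:k1}\\
\max f_r-f_r(p)&\ge(r_0-r)\,(m(q)-m(p_2))&&\text{if }r<r_0,\ p\le q,\label{eq:k2}\\
\max f_r-f_r(q)&\ge f_{r_0}(p_1)-f_{r_0}(q)>0&&\text{for all }r.\label{eq:k3}
\end{align}
In each case we compare with $p_1$ when $r\ge r_0$ and with $p_2$ when $r<r_0$.

\paragraph{Failure of (ii).}
By Lemma~\ref{lem:cont}, any learner's overall probability $p(r)$ of playing action $1$ is continuous in $r$. Hence $p(1)\ge q$, or $p(1-2\eta)\le q$, or $p(r)=q$ for some $r$. By \eqref{eq:k1}--\eqref{eq:k3}, the worst-case ex-ante loss is at least a positive constant that does not depend on the learner.

\paragraph{Failure of (iii).}
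Take $r>r_0$ so close to $r_0$ that $f_r(p_2)>f_r(q)$. Let $p^\circ$ maximize $f_r$ on $[q,1]$. Then $p^\circ>q$. Also $p^\circ<1$, because $\psi$ has infinite slope at $1$. So $p^\circ$ is a local maximizer of $f_r$, and by \eqref{eq:k1} it is not a global one.

Start Algorithm~\ref{alg:kl} at $p^\circ$. Since $B\ge0$, the objective of Step 2 is, up to a constant, a minorant of $f_r$ that touches it at $p^\circ$. So $p^\circ$ is a local maximizer of this objective. The objective is strictly concave, so $p^\circ$ is its unique maximizer, and the algorithm never moves. \qed

\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

\subsection{Upper Bounds}

Assume first that $\sigma=\|\phi\|_2<\infty$, and note that $\sigma\ge1$. Put $\eta=\sigma/\sqrt n$ and $b=2\eta/\lambda$. Write $G_i(\theta)=G(\theta,\xi_i)$. Let $\hat\theta^{\,i}$ be the output of Algorithm~\ref{alg:bc} when $G_i$ is replaced by the constant $1$. It does not depend on $\xi_i$.

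\begin{lemma}[Stability]\label{lem:stable}
For every dataset, $\sum_i\|\hat\theta-\hat\theta^{\,i}\|^2\le b^2$.
\end{lemma}
\begin{proof}
The weights $w_j=g(j/n)-g((j-1)/n)$ are non-increasing, and $\sum_jw_j^2\le\eta^2$ by Cauchy--Schwarz. Let $\mathcal W$ be the convex hull of the permutations of $w$. Then $\hat J(\theta)=\min_{q\in\mathcal W}\sum_jq_jG_j(\theta)$. The minimax theorem gives a $q\in\mathcal W$ that attains this minimum at $\hat\theta$ and for which $\hat\theta$ maximizes
\[
M(\theta)=\sum_jq_jG_j(\theta)-\tfrac\lambda2\|\theta-\theta_\beta\|^2 .
\]
The vector $q$ is a convex combination of vectors that assign $w_1,\dots,w_n$ along an increasing ordering of the values $G_j(\hat\theta)$.

Fix $i$. In each such ordering, move $i$ to the last position. The result is an increasing ordering of the modified values. The other weights can only increase, and their total increase is at most the former weight of $i$. Taking the same convex combination gives a $q'\in\mathcal W$ that attains the modified minimum at $\hat\theta$ and satisfies $\sum_{j\ne i}|q'_j-q_j|\le q_i$. Let
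\[
M'(\theta)=q'_i+\sum_{j\ne i}q'_jG_j(\theta)-\tfrac\lambda2\|\theta-\theta_\beta\|^2 .
\]
Then $M'$ majorizes the modified penalized objective, with equality at $\hat\theta$. Moreover, $M'-M$ is $2q_i$-Lipschitz.

Put $D=\|\hat\theta-\hat\theta^{\,i}\|$. Strong concavity of the modified objective, and then of $M$, gives
\[
\tfrac\lambda2D^2\le M'(\hat\theta^{\,i})-M'(\hat\theta)\le2q_iD-\tfrac\lambda2D^2 .
\]
Thus $D\le2q_i/\lambda$. The claim follows from $\sum_iq_i^2\le\sum_jw_j^2\le\eta^2$.
\end{proof}

We use two standard inequalities \citep[Theorems~3.1 and~6.6]{BLM2013}. Let $Z$ be a bounded function of independent variables, and let $Z_i$ be any bounded function of all but the $i$-th. Then $\operatorname{Var}Z\le\sum_i\E(Z-Z_i)^2$, and for real $s$,
\[
s\,\E[Ze^{sZ}]-\E[e^{sZ}]\log\E[e^{sZ}]\le\sum_i\E\big[e^{sZ}\,\tau(-s(Z-Z_i))\big],
\qquad\tau(x)=e^x-x-1 .
\]

Let $\bar\theta=\E\hat\theta\in\Theta$, $Z=\|\hat\theta-\bar\theta\|$ and $Z_i=\|\hat\theta^{\,i}-\bar\theta\|$. The first inequality, applied to each coordinate of $\hat\theta$, gives $\E Z\le b$ by Lemma~\ref{lem:stable}. That lemma also gives $\sum_i(Z-Z_i)^2\le b^2$. Since $\tau(x)\le x^2$ for $x\le1$, the second inequality shows that $s^{-1}\log\E e^{sZ}$ has derivative at most $b^2$ on $(0,1/b]$. Its limit at zero is $\E Z$, so $\log\E e^{Z/b}\le2$.

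Apply the entropy inequality $\int\phi f\le\int\phi\log\phi+\log\int e^f$ to $f(u)=F_Z^{-1}(1-u)/b$. By Jensen's inequality, $\int\phi\log\phi\le2\log\sigma$. We obtain
\[
\SRM_\phi(-Z)\ge-b\,(2+2\log\sigma).
\]
For a fresh path $\xi$, we have $G(\hat\theta,\xi)\ge G(\bar\theta,\xi)-Z$. Monotonicity and superadditivity therefore give
\begin{equation}\label{eq:pooled}
\SRM_\phi(\bar\nu)\ge J(\bar\theta)-b\,(2+2\log\sigma).
\end{equation}

It remains to bound $J(\bar\theta)$. For any deterministic $\theta$,
\begin{equation}\label{eq:bias}
J(\theta)\le\E\hat J(\theta)\le J(\theta)+\eta .
\end{equation}
The first inequality is convexity in the law. For the second, let $F>0$ and $\hat F$ be the true and empirical distribution functions at a point. Concavity gives $g(F)-g(\hat F)\le(F-\hat F)_+\,g(F)/F$. Its expectation is at most $g(F)/\sqrt{nF}\le\eta$, because $g(F)\le\sigma\sqrt F$. Points with $F=0$ contribute nothing, and integration proves \eqref{eq:bias}.

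Let $\theta^*$ maximize $J$. Since $\hat J$ is $1$-Lipschitz,
\[
\hat J(\bar\theta)\ge\hat J(\hat\theta)-Z\ge\hat J(\theta^*)-\lambda/2-Z .
\]
Take expectations, and apply \eqref{eq:bias} at $\bar\theta$ and at $\theta^*$. Together with \eqref{eq:pooled}, this bounds the ex-ante loss by
\begin{equation}\label{eq:final}
\frac\lambda2+\eta+\frac{2\eta}{\lambda}\,(3+2\log\sigma).
\end{equation}

\paragraph{Part (a).}
With the stated $\lambda$, the bound \eqref{eq:final} equals $2\sqrt{\eta(3+2\log\sigma)}+\eta$. This proves the claim when $\eta\le1$. Otherwise the claim is trivial.

\paragraph{Part (b).}
Let $u_\varepsilon=g^{-1}(\varepsilon)$, $V=V(\varepsilon)$ and $\sigma=\|\phi_\varepsilon\|_2$. For $u\ge u_\varepsilon$ we have $\phi(u)\le g(u)/u\le V/g(u)$. Hence
\[
\sigma^2=\frac{\varepsilon^2}{u_\varepsilon}+\int_{u_\varepsilon}^1\phi^2
\le V+V\int_{u_\varepsilon}^1\frac{\phi}{g}=V\Big(1+\log\frac1\varepsilon\Big)\le\frac V\varepsilon .
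\]
The assumption on $n$ thus gives $\eta(3+2\log\sigma)\le\varepsilon^2$. By \eqref{eq:final}, the ex-ante loss for $\phi_\varepsilon$ is at most $3\varepsilon$. Finally, Equation~\eqref{eq:srm} gives $\SRM_\phi\le\SRM_{\phi_\varepsilon}\le\SRM_\phi+\varepsilon$, which costs one more $\varepsilon$.

\subsection{Lower Bound}

\paragraph{Choice of levels.}
Put $\Delta=192\,\varepsilon_1\le\kappa/8$ and $V=V(\Delta)$. Let $u^*$ attain $V$, and let $u^\circ=\min\{u^*,g^{-1}(\kappa/8)\}$. Since $g(u)/u$ is non-increasing,
\[
\Delta\le g(u^\circ)\le\kappa/8
\qquad\text{and}\qquad
g(u^\circ)^2/u^\circ\ge\kappa V/8 .
\]
The interval $[0,u^\circ]$ contains at least $g(u^\circ)/(2\Delta)$ consecutive subintervals on each of which $g$ increases by $\Delta$. One of them, $[u_-,u_+]$, satisfies
\begin{equation}\label{eq:length}
\sqrt{u_+}-\sqrt{u_-}\le\frac{2\Delta\sqrt{u^\circ}}{g(u^\circ)}\le2\Delta\sqrt{\frac8{\kappa V}} .
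\end{equation}
Let $y=(g(u_-)+g(u_+))/2\le1/8$, and take $v$ from Lemma~\ref{lem:chord}. Since $g(v/2)\ge1/6$, we have $u_+\le v/2$.

\paragraph{The problem.}
For $u\in[u_-,u_+]$, the three scenarios have probabilities $u$, $v-u$ and $1-v$. Their returns for $\theta\in[0,1]$ are
\[
0,\qquad\frac\theta{12},\qquad1-s\theta,
\qquad\text{where}\quad s=\frac{g(v)-y}{12\,(1-g(v))}\in\Big[\frac1{40},\frac16\Big].
\]
The order of the returns does not depend on $\theta$. So $J$ is affine in $\theta$, with slope $(y-g(u))/12$. This slope is $8\varepsilon_1$ at $u_-$ and $-8\varepsilon_1$ at $u_+$.

\paragraph{Conditional accuracy forces the output to move.}
Let $\Phi_u$ be the distribution function of $\hat\theta$ under $u$, and let $m(u)=\inf\{t:\Phi_u(t)\ge1/2\}$ be its median. The conditional guarantee gives $\E[1-\hat\theta]\le1/8$ at $u_-$ and $\E\hat\theta\le1/8$ at $u_+$. By Markov's inequality,
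\begin{equation}\label{eq:move}
m(u_-)\ge3/4,\qquad m(u_+)\le1/4 .
\end{equation}

\paragraph{Ex-ante accuracy forces the output to concentrate.}
Define the spread $T(u)=\int_0^1\min\{\Phi_u,1-\Phi_u\}\,\mathrm dt$. Let $F_\theta$ be the return distribution function of $\theta$. The ex-ante loss exceeds the conditional loss by
\[
\int_0^1\big[g(\E F_{\hat\theta}(z))-\E\,g(F_{\hat\theta}(z))\big]\,\mathrm dz ,
\]
and the integrand is non-negative. For $z\in[0,1/12)$, the variable $F_{\hat\theta}(z)$ equals $v$ with probability $\Phi_u(12z)$ and equals $u$ otherwise. By \eqref{eq:tent}, these values of $z$ contribute at least $\kappa[u,v]\,T(u)/12$. In the same way, the values $z\in[1-s,1)$ contribute at least $s\,\kappa[v,1]\,T(u)$.

The chord of $g$ on $[u,v]$ exceeds its chord on $[0,v]$ by at most $g(u)$. On $[0,u]$, the gap to the latter chord is also at most $g(u)$. So $\kappa[u,v]\ge\kappa[0,v]-\kappa/8$. By Lemma~\ref{lem:chord}, either $\kappa[u,v]\ge\kappa/8$ or $\kappa[v,1]\ge\kappa/4$. In both cases,
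\begin{equation}\label{eq:spread}
T(u)\le160\,\varepsilon_2/\kappa\qquad\text{for all }u\in[u_-,u_+].
\end{equation}

\paragraph{A concentrated output moves slowly.}
For $u,u'\le v/2$, the two scenario laws $p,p'$ satisfy $\sum_j(\sqrt{p_j}-\sqrt{p'_j})^2\le2(\sqrt u-\sqrt{u'})^2$. This squared Hellinger distance is subadditive over products, and its square root bounds total variation. Hence the laws of the data are within $\sqrt{2n}\,|\sqrt u-\sqrt{u'}|$ in total variation. By \eqref{eq:length}, we can pass from $u_-$ to $u_+$ in
\[
k\le1+32\,\Delta\sqrt{\frac n{\kappa V}}
\]
steps, each of total variation at most $1/4$.

Let $u,u'$ be the ends of one step, labeled so that $m(u)\le m(u')$. For $t\in[m(u),m(u'))$, we have $1/2\le\Phi_u(t)\le\Phi_{u'}(t)+1/4\le3/4$. Therefore $m(u')-m(u)\le4T(u)$. Summing over the steps and using \eqref{eq:move} and \eqref{eq:spread} gives
\[
\frac12\le\frac{640\,\varepsilon_2}{\kappa}\Big(1+32\,\Delta\sqrt{\frac n{\kappa V}}\Big).
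\]
Since $640\,\varepsilon_2/\kappa\le1/4$, it follows that $32\,\Delta\sqrt{n/(\kappa V)}\ge\kappa/(2560\,\varepsilon_2)$. Substituting $\Delta=192\,\varepsilon_1$ proves part (c). \qed

\end{document}
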